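# Optimal Transport Merging Can Stay Disordered for Exponentially Many Rounds on Resampled Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

D-FROST merges neighboring prompt sets by optimal transport (OT), and by default it redraws a random regular graph in every round. We show that this much mixing need not produce consensus. Let $\eta$ be a small step size, $G$ a gradient bound and $D$ a bound on the prompt norms. For every degree, in a large enough dimension, $M$ clients with one common smooth loss and suitable initial prompts keep a squared consensus error of order $\eta GD$ for $e^{\Omega(M)}$ rounds, with high probability. Meanwhile the gradient at their barycenter stays of order $G$. The number of prompts is polynomial in $D/(\eta G)$ and independent of $M$. The result holds for the warm-started, weakly regularized D-FROST solver with any number of inner steps. It also holds for exact barycenters with suitable tie-breaking, for which we prove a matching upper bound. The example rests on a new fact about gossip: on certain flat tori, the uniform distribution is stable, without noise, under every averaging rule that respects the symmetries of the torus.

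## 1 Introduction

In decentralized prompt tuning, each client trains a set of prompt vectors and exchanges it with its neighbors. The prompts have no common order, so D-FROST (Nguyen et al. 2026) matches them by OT before averaging. Its analysis follows the Euclidean pattern. For a fixed mixing matrix, and under a contraction hypothesis, the consensus error decays geometrically to $O(\eta^2G^2)$ plus a merge error. The network barycenter then approaches a neighborhood of stationarity.

It is natural to ask whether the hypothesis and the merge error can be removed on the topology used in the D-FROST experiments, a random regular graph resampled in each round. This looks like a favorable case. The known obstructions to consensus on manifolds are configurations fitted to a fixed graph, and random choice of neighbors is a standard remedy for them. We find a different obstruction, which survives resampling.

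**Contributions.** All results concern resampled random regular graphs of a fixed degree.

(i) We construct flat tori on which gossip has a stable disordered phase. Started near the uniform distribution, $M$ agents remain spread out for $e^{\Omega(M)}$ rounds with high probability. This holds for every symmetric averaging rule and tolerates small adversarial errors (Theorem 1).

(ii) We realize this phase with prompt sets, in a dimension depending on the degree and with a prompt budget polynomial in $D/(\eta G)$. From suitable initial sets, the consensus error stays $\Omega(\eta GD)$ and the gradient stays $\Omega(G)$. This covers the D-FROST solver with a warm start and weak regularization, and exact barycenters with suitable tie-breaking (Theorem 2).

(iii) We prove a matching upper bound for exact barycenters (Theorem 3). In that dimension, for small steps and horizons $T$ between a constant and $e^{\Omega(M)}$, the worst time-averaged consensus error over all prompt budgets is $\Theta(D^2/T+\eta GD)$.

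## 2 Related Works

### 2.1 Prompt Merging and Wasserstein Consensus

Weng et al. (2024) align prompt sets at a server, and Nguyen et al. (2026) treat the decentralized case. For Euclidean parameters, resampled graphs are covered by the theory of Koloskova et al. (2020).

Consensus by Wasserstein barycenters was proved on the line by Bishop and Doucet (2021), and for absolutely continuous measures in $\mathbb R^d$ by Jung and Jung (2025). Cisneros-Velarde and Bullo (2020) study random pairwise updates. In dimension above one, these results are asymptotic. Our upper bound is a short quantitative use of the second-moment argument of Jung and Jung. The lower bounds are the main contribution.

### 2.2 Averaging on Manifolds

Nguyen and Uribe (2027) prove geometric contraction of Fréchet-mean consensus on small convex domains. Markdahl (2018) shows that multiply connected manifolds obstruct consensus on suitable fixed graphs. Sarlette and Sepulchre (2009) restore almost sure synchronization on the circle by choosing neighbors at random.

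The closest work concerns the mean-field midpoint model. Degond, Frouvelle and Raoul (2014) prove that Dirac masses are locally stable. Carlen et al. (2015) show that the uniform distribution on the circle is linearly stable only when enough noise is added. We linearize at the uniform distribution as they do, but obtain stability without noise, and for finitely many agents.

Several tools are borrowed. Khot and Naor (2006) use cosets as hard instances for transportation distances. Our Fourier estimate uses the Riesz-product argument behind Chang's lemma (Chang 2002). The recursion in Lemma 1 adapts the coin-weighing construction of Cantor and Mills (1966).

## 3 Preliminaries

### 3.1 Decentralized Prompt Tuning

Fix a degree $\kappa\ge1$ and put $q=\kappa+1$. There are $M>\kappa$ clients, with $\kappa M$ even. Each round uses a uniformly random simple $\kappa$-regular graph, independent of the past. We write $N[u]$ for the list consisting of $u$ followed by its neighbors in random order.

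Client $u$ holds a measure $\mu_u^{(t)}$, initially uniform on $n$ prompts in $\mathbb R^d$. In each round it performs a local update and then merges the $q$ updated measures of $N[u]$. In our examples all clients have the loss $\mathcal F(\mu)=\int f\,d\mu$. Its Wasserstein gradient is $\nabla f$, and the local update is $x\mapsto x-\eta\nabla f(x)$.

The consensus error is
$$\varepsilon^{(t)}=\min_\mu\frac1M\sum_uW_2^2(\mu,\mu_u^{(t)}),$$
and $\mu_{\rm avg}^{(t)}$ denotes any minimizer.

### 3.2 Merge Operators

**Exact merge.** The client returns a Wasserstein barycenter of its inputs, with equal weights. The barycenters of $\mu_1,\dots,\mu_N$ are exactly the laws of $\bar x=\frac1N\sum x_i$ under couplings that minimize $\mathbb E\frac1N\sum|x_i-\bar x|^2$ (Agueh and Carlier 2011). More generally, we call a merge *balanced* if it returns the law of $\bar x$ under some coupling.

**Solver merge.** Let $z_1,\dots,z_{qn}$ be the received prompts, including the client's own. Starting from its own prompts $\phi_1,\dots,\phi_n$, taken before or after the local update, the client repeats $S\ge1$ times
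$$P_{ai}=\frac1{qn}\frac{e^{-|z_a-\phi_i|^2/2\tau}}{\sum_je^{-|z_a-\phi_j|^2/2\tau}},\qquad \phi_i\leftarrow\frac{\sum_aP_{ai}z_a}{\sum_aP_{ai}+\lambda}.$$
This is the inner loop of D-FROST. Here $\tau>0$ is the product of its entropy weight and its scale $\sigma^2$, and $\lambda\ge0$ is its ridge weight.

## 4 Prompt Sets on a Flat Torus

### 4.1 Averaging Rules

Let $\Lambda\subset\mathbb R^k$ be a lattice and $\mathbb T=\mathbb R^k/\Lambda$, with uniform probability measure $\mathrm{vol}$. A *lift* of $\theta\in\mathbb T$ is a point of the coset $\theta$. We give $\mathbb T^q$ the maximum metric.

An **averaging rule** is a Borel map $A:\mathbb T^q\to\mathbb T$, together with an open set $U\subset\mathbb T^q$ of full measure, such that:

- **(A1)** every isometry of $\mathbb T$, acting on all coordinates at once, commutes with $A$ and preserves $U$;
- **(A2)** on $U$, the map $A$ is continuous and $qA(\theta)=\theta_0+\dots+\theta_\kappa$.

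Let $U_\zeta$ be the compact set of points at distance at least $\zeta$ from $U^c$. Division by $q$ has finitely many solutions in $\mathbb T$, so (A2) gives
$$A(\theta+\delta)=A(\theta)+\bar\delta\qquad\text{if }\theta\in U_\zeta\text{ and }\max_i|\delta_i|<\zeta,\tag{1}$$
where $\bar\delta$ is the mean of the vectors $\delta_i\in\mathbb R^k$.

We use two examples. In both, $A(\theta)=\theta_0$ outside $U$.

**Fréchet rule.** Choose lifts $y_i$ that minimize $\sum_i|y_i-\bar y|^2$ and return $\bar y$. The centered lifts $(y_i-\bar y)_i$ range over a coset of the lattice obtained by projecting $\Lambda^q$ onto the zero-sum subspace. The minimizer lies in the Voronoi cell of that lattice, and $U$ is the set where it lies in the interior.

**Lloyd rule.** Start from $\vartheta^0=\theta_0$. For $l=1,\dots,S$, let $\vartheta^l$ be the mean of the lifts of $\theta_0,\dots,\theta_\kappa$ nearest to a lift of $\vartheta^{l-1}$. Return $\vartheta^S$.

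Here $U$ is the open set where all these nearest lifts are unique. It has full measure, because $\theta_i-\theta_0$ is uniform for $i\ge1$ and $q(\theta_i-\vartheta^l)$ is uniform for $l\ge1$. The iterates with $l\ge1$ lie in a set of $q^k$ points, and each move strictly decreases $\sum_i\mathrm{dist}(\vartheta,\theta_i)^2$. Thus all $S>q^k$ give the same rule.

### 4.2 Lattice Prompt Sets

Suppose $\Lambda\supset\mathbb Z^k$, and let $R$ be a positive integer. For $y\in\mathbb R^k$ and $r\in(0,1]^k$, define
$$z(y,r)=\big(r_je^{2\pi\mathrm iy_j/R}\big)_{j\le k}\in\mathbb C^k,\qquad\omega(\theta,r)=\{z(y,r):y\in\theta\}.$$
We call $\theta\in\mathbb T$ the *phase* and $r$ the *radii* of this prompt set. It is an orbit of the group $H=\Lambda/R\mathbb Z^k$, which acts by rotations. So it has $n=R^k[\Lambda:\mathbb Z^k]$ points, in dimension $d=2k$.

Merging such sets applies an averaging rule to their phases, up to a small error, and shrinks their radii by $O(R^{-2})$. A gradient step of size about $R^{-2}$ can restore the radii. If the phases stay disordered, the squared distances between clients are also about $R^{-2}$. This is why the error will be linear in the step size.

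## 5 Theoretical Analysis

We first state the result on the torus and then its consequences for prompts. The proofs are in Appendices A and B.

### 5.1 Stability of Disorder

**Theorem 1 (Persistent Disorder on a Torus).** *For every $\kappa$ there is a lattice $\Lambda\supset\mathbb Z^k$, with $k=2^{O(q^2\log q)}$, such that every averaging rule $A$ has constants $h,\zeta,\ell,c,C>0$ with the following property.*

*Let $M\ge C$, and let $\theta^{(t)}\in\mathbb T^M$ be a process whose initial empirical measure is within $W_2$-distance $h$ of $\mathrm{vol}$. Suppose that, for all $u$ and $t$,*
$$\theta^{(t-1)}_{N[u]}\in U_\zeta\quad\Longrightarrow\quad\mathrm{dist}\big(\theta_u^{(t)},A(\theta^{(t-1)}_{N[u]})\big)\le\zeta.\tag{2}$$
*Then, with probability at least $1-e^{-cM}$, at every time $t\le e^{cM}$:*

- *at least half of all ordered pairs of clients are at distance at least $\ell$;*
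- *at least half of the clients are at distance at least $\ell$ from one of their neighbors in round $t+1$.*

*For the Fréchet rule, the conclusion also holds for a lattice with $k=O(q^4)$.*

On the circle, one round of midpoint averaging multiplies a small bias in the first Fourier mode by $4/\pi>1$, so order grows. On our tori, the mean of $q$ random points is so weakly correlated with each input that every mode is damped.

### 5.2 Wasserstein Consensus and Stationarity

**Theorem 2 (Consensus and Stationarity Lower Bounds).** *Fix $\kappa$ and one of the two merges. There are $d,c,C$, depending only on $\kappa$, such that the following holds for all $D,G,\eta>0$ and $M\ge C$.*

*(a) Let $s=\eta G/D\le c$. There are a budget $n\le Cs^{-d/4}$, a bounded function $f$ with $|\nabla f|\le G$ and $(2G/D)$-Lipschitz gradient, and initial prompt sets such that, with probability at least $1-e^{-cM}$,*
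$$\varepsilon^{(t)}\ge c\,\eta GD\quad\text{and}\quad\big\|\nabla_{W_2}\mathcal F(\mu_{\rm avg}^{(t)})\big\|_{L^2(\mu_{\rm avg}^{(t)})}\ge cG\qquad\text{for all }t\le e^{cM}.$$

*(b) Let $s=1/T$, where $C\le T\le e^{cM}$, and let $f=0$. There are a budget $n\le Cs^{-d/4}$ and initial prompt sets such that, with probability at least $1-e^{-cM}$, we have $\varepsilon^{(t)}\ge cD^2/T$ for all $t\le T$.*

*In both parts, $n$ and $f$ do not depend on $M$, and all prompts have norm at most $D$.*

- *For the solver merge, $S$ is arbitrary, we assume $\tau\le csD^2$ and $n\lambda\le cs$, and $d=2^{O(q^2\log q)}$.*
- *For the exact merge, the instance specifies which barycenter is returned when there are several, and $d=O(q^4)$.*

In these instances the exact merge returns a uniform measure on $n$ points, so nothing is lost to compression. The solver's transport plans have uniform marginals, so its free target marginal is not the cause either. Remark 1 removes the tie-breaking from (a) by adding arbitrarily small gradient noise.

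**Theorem 3 (Matching Consensus Bound).** *Suppose that all prompts have norm at most $D$, that each local update moves each prompt by at most $\eta G$ and is independent of the current graph, and that the merge is balanced. Then, for all $n,d,M,T$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\varepsilon^{(t)}\le\frac{8D^2}T+16\,\eta GD+10\,\eta^2G^2 .$$

Together, the theorems show that the worst case for the exact merge is $\Theta(D^2/T+\eta GD)$ in the range of Theorem 2.

Theorems 2 and 3 of Nguyen et al. (2026) assume contraction and include a merge-error term. Our results show that, on resampled graphs, exact merging does not yield unconditional versions of them. With constants independent of $n$ and $M$, there is no geometric decay, no $O(\eta^2)$ consensus floor, and no stationarity bound that vanishes as $\eta\to0$ and $\eta T\to\infty$.

Index-wise averaging does reach consensus on the same instances. The local update multiplies the variance across clients by at most $(1+2s)^2$. Averaging a random $q$-subset multiplies it by at most $1/q$ in expectation. Hence $\mathbb E\varepsilon^{(t)}\le(2/3)^tD^2$ for small $s$.

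## 6 Conclusion

Resampling the graph does not give OT merging the guarantees of Euclidean gossip. A disordered phase can last for exponentially many rounds even when all clients share one loss, and it determines the worst-case dependence on the step size.

The example needs a large dimension, many prompts and symmetric initial sets. It makes no prediction for the ten prompts used in the D-FROST experiments, or for a fixed budget as $\eta\to0$. The smallest dimension that admits stable disorder remains open.

## References

- Agueh, M.; Carlier, G. 2011. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43.
- Barnes, E. S.; Wall, G. E. 1959. Some extreme forms defined in terms of Abelian groups. *J. Austral. Math. Soc.* 1.
- Bishop, A. N.; Doucet, A. 2021. Network consensus in the Wasserstein metric space of probability measures. *SIAM J. Control Optim.* 59.
- Cantor, D. G.; Mills, W. H. 1966. Determination of a subset from certain combinatorial properties. *Canad. J. Math.* 18.
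- Carlen, E.; Carvalho, M. C.; Degond, P.; Wennberg, B. 2015. A Boltzmann model for rod alignment and schooling fish. arXiv:1404.3086.
- Chang, M.-C. 2002. A polynomial bound in Freiman's theorem. *Duke Math. J.* 113.
- Cisneros-Velarde, P.; Bullo, F. 2020. Distributed Wasserstein barycenters via displacement interpolation. arXiv:2012.08610.
- Degond, P.; Frouvelle, A.; Raoul, G. 2014. Local stability of perfect alignment for a spatially homogeneous kinetic model. arXiv:1403.5233.
- Hensley, D. 1980. Slicing convex bodies—bounds for slice area in terms of the body's covariance. *Proc. AMS* 79.
- Jung, P.; Jung, Y. M. 2025. Network consensus in the Wasserstein space of probability measures defined on multi-dimensional Euclidean spaces. arXiv:2509.25895.
- Khot, S.; Naor, A. 2006. Nonembeddability theorems via Fourier analysis. *Math. Ann.* 334.
- Koloskova, A.; Loizou, N.; Boreiri, S.; Jaggi, M.; Stich, S. 2020. A unified theory of decentralized SGD with changing topology and local updates. *ICML*.
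- Markdahl, J. 2018. A geometric obstruction to almost global synchronization on Riemannian manifolds. arXiv:1808.00862.
- Nebe, G.; Rains, E. M.; Sloane, N. J. A. 2001. The invariants of the Clifford groups. *Des. Codes Cryptogr.* 24.
- Nguyen, D. T.; Uribe, C. A. 2027. On the finite-time analysis of intrinsic decentralized Riemannian optimization. arXiv:2612.47449.
- Nguyen, Q. M.; Ngo, H. M.; Hoang, T. N.; Thai, M. T. 2026. D-FROST: Decentralized federated prompt-tuning via optimal transport for non-IID and imbalanced data. arXiv:2609.01802.
- Sarlette, A.; Sepulchre, R. 2009. Synchronization on the circle. arXiv:0901.2408.
- Weng, P.-Y.; et al. 2024. Probabilistic federated prompt-tuning with non-IID and imbalanced data. *NeurIPS*.
- Wormald, N. C. 1999. Models of random regular graphs. *Surveys in Combinatorics*.

## Appendix A: Stability of Disorder (More Details)

For $\theta$ uniform on $\mathbb T^q$, let $K_i$ be the law of $A(\theta)-\theta_i$, and put $K=\sum_iK_i$. By (A1), $K_i$ is also the conditional law for any fixed value of $\theta_i$, and it is invariant under the orthogonal symmetries of $\Lambda$.

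By (A2), $q(A(\theta)-\theta_i)$ is uniform. Multiplication by $q$ expands volume by at most $q^k$, so
$$K_i\le q^k\,\mathrm{vol}.\tag{3}$$

### Step 1. Damping of Fourier Modes

We construct lattices for which
$$|\hat K(\xi)|\le\tfrac14\qquad\text{for all nonzero }\xi\text{ in the dual lattice }\Lambda^*.\tag{4}$$

Identify $\mathbb R^k$ with $\mathbb C^{\{0,1\}^m}$, so that $k=2^{m+1}$. For
$$Q(x)=\sum_ja_jx_j+2\sum_{j<l}b_{jl}x_jx_l,\qquad a_j\in\mathbb Z_4,\quad b_{jl}\in\mathbb Z_2,$$
let $g_Q$ be the diagonal matrix with entries $\mathrm i^{Q(x)}$. Let $J_{xy}=(1+\mathrm i)^{-m}(-1)^{x\cdot y}$.

These unitary matrices have entries in $\mathbb Q(\mathrm i)$ and belong to the complex Clifford group, which is finite (Nebe, Rains and Sloane 2001). Let $\Gamma$ be the group they generate. Then $\Lambda=\sum_{g\in\Gamma}g\mathbb Z^k$ is a $\Gamma$-invariant lattice containing $\mathbb Z^k$.

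A family of vectors is *dissociated* if no nontrivial combination with coefficients in $\{-1,0,1\}$ vanishes.

**Lemma 1 (Large Dissociated Families).** *If $m\ge8$, the $\Gamma$-orbit of every $\xi\ne0$ contains a dissociated family of size at least $mk/16$.*

*Proof.* We first find a vector of large support in the orbit. Choose $Q$ uniformly and put $Y=\sum_x\mathrm i^{Q(x)}\xi_x$. Then $\mathbb E|Y|^2=|\xi|^2$.

The expectation of $\mathrm i^{Q(x)+Q(y)-Q(z)-Q(w)}$ vanishes unless $x+y=z+w$ and $x_jx_l+y_jy_l\equiv z_jz_l+w_jw_l\pmod2$ for all $j<l$. On the coordinates where $x_j\neq y_j$, the second condition says that $x_j+z_j$ has constant parity. Hence $\{x,y\}=\{z,w\}$, and $\mathbb E|Y|^4\le2|\xi|^4$. By Cauchy–Schwarz, $\Pr(Y\ne0)\ge\frac12$.

Every coordinate of $Jg_Q\xi$ is distributed as $(1+\mathrm i)^{-m}Y$. So the orbit contains a vector $\xi'$ with at least $2^{m-1}$ nonzero coordinates.

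Next, for $I\subset\{0,1\}^m$, let $N(I)$ be the largest size of a family of characters $x\mapsto\mathrm i^{a\cdot x}$, $a\in\mathbb Z_4^m$, that is dissociated on $I$. Split $I$ by its last coordinate into $I_0,I_1\subset\{0,1\}^{m-1}$, with union $I_\cup$ and intersection $I_\cap$. We claim that
$$N(I)\ge N(I_\cup)+N(I_\cap)+|I_\cap|.\tag{5}$$

The characters restricted to $I_\cap$ span $\mathbb C^{I_\cap}$, so they generate a free $\mathbb Z[\mathrm i]$-module $\mathcal M$ of rank $|I_\cap|$. Take three families of characters in $m-1$ variables:

1. a largest family dissociated on $I_\cup$, extended by $a_m=0$;
2. a largest family dissociated on $I_\cap$, extended by $a_m=2$;
3. $|I_\cap|$ characters forming an $\mathbb F_2$-basis of $\mathcal M/(1+\mathrm i)\mathcal M$, extended by $a_m=1$.

Consider a relation on $I$, and let $v_1,v_2,v_3$ be its three partial sums before extension. Then $v_1+v_2+v_3=0$ on $I_0$ and $v_1-v_2+\mathrm iv_3=0$ on $I_1$. Subtracting gives $v_3=-(1+\mathrm i)v_2$ on $I_\cap$. Reduction modulo $(1+\mathrm i)\mathcal M$ shows that the coefficients of $v_3$ vanish. Then $v_2=0$ on $I_\cap$, so its coefficients vanish. Finally $v_1=0$ on $I_\cup$, so its coefficients vanish too. This proves (5).

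Write $|x|$ for Hamming weight. By induction on $m$, there is a set $I'\subset\{0,1\}^m$ with $|I'|=|I|$ and $N(I)\ge\sum_{x\in I'}|x|$. Indeed, by (5) we may take $I'=(I_\cup'\times\{0\})\cup(I_\cap'\times\{1\})$.

Now let $I$ be the support of $\xi'$. Since $\sum_x(|x|-m/2)^2=2^mm/4$ and $|I|\ge2^{m-1}$, Cauchy–Schwarz gives
$$N(I)\ge|I|\big(m/2-\sqrt{m/2}\big)\ge m2^{m-3}=mk/16 .$$
Multiplying $\xi'$ by these characters gives the required family. ∎

**Lemma 2 (All Averaging Rules).** *If $m\ge1024q^2\log q$, then (4) holds on this lattice for every averaging rule.*

*Proof.* Let $b=\hat K_i(\xi)$. It is real and constant on the orbit of $\xi$. Take $\xi_1,\dots,\xi_N$ from Lemma 1 and set
$$\Pi(z)=\prod_{j=1}^N\Big(1+\tfrac b2\cos2\pi\langle\xi_j,z\rangle\Big).$$
Dissociation gives $\int\Pi\,d\mathrm{vol}=1$. Using $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, then Jensen's inequality and (3),
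$$\frac{Nb^2}4\le\int\log\Pi\,dK_i\le\log\int\Pi\,dK_i\le k\log q .$$
Hence $b^2\le64(\log q)/m\le1/(4q)^2$. Summing over $i$ gives (4). ∎

**Lemma 3 (Polynomial Dimension).** *For the Fréchet rule, (4) holds on a lattice $\Lambda\supset\mathbb Z^k$ with $k=O(q^4)$.*

*Proof.* We use the lattices of Barnes and Wall (1959):
$$\mathcal B_0=\mathbb Z[\mathrm i],\qquad\mathcal B_{m+1}=\{(v,w)\in\mathcal B_m^2:v-w\in(1+\mathrm i)\mathcal B_m\}.$$
By induction, $\mathcal B_m\subset\mathbb Z^k$ has covolume $2^{mk/4}$, and its nonzero vectors have $|\xi|^2\ge2^m$. Take $\Lambda=\mathcal B_m^*$.

The symmetries of $\mathcal B_m$ include multiplication by $\mathrm i$, the maps $(v,w)\mapsto(w,v)$ and $(v,w)\mapsto(v,-w)$, and the complex-linear symmetries of $\mathcal B_{m-1}$ applied to both halves. By induction, a real symmetric matrix commuting with all of them is scalar.

Let $Z_i=\bar y-y_i$ for the optimal lifts. The vector $(Z_i)_i$ is uniform on a Voronoi cell. So $\langle\xi,Z_i\rangle$ has an even log-concave density $p$. The covariance of $Z_i$ is scalar, so $p$ has variance $V=|\xi|^2\,\mathbb E|Z_i|^2/k$.

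Since $\mathrm{dist}(\theta_0,\theta_1)\le|Z_0|+|Z_1|$, the Gaussian maximum-entropy bound, applied to the Voronoi cell of $\Lambda$, gives
$$4\,\mathbb E|Z_i|^2\ge\mathbb E\,\mathrm{dist}(\theta_0,\theta_1)^2\ge\frac k{2\pi e}2^{-m/2}.$$
Thus $V\ge2^{m/2}/(8\pi e)$.

An even log-concave density of variance $V$ satisfies $p(0)\le(2V)^{-1/2}$ (Hensley 1980), and its total variation is $2p(0)$. Integration by parts gives $|\hat K_i(\xi)|\le p(0)/\pi\le2\cdot2^{-m/4}$. It suffices to take $2^m\ge(8q)^4$. ∎

### Step 2. A Trapping Region

Empirical measures are singular, and $A$ is discontinuous, so linear stability is not enough. We combine a total variation error, which the Fourier estimate contracts, with a displacement error, which averaging contracts.

Let $\|\cdot\|$ be the total variation norm. For a signed measure $\sigma$ of total mass zero and $j\ge1$, Parseval's identity with (3) and (4) gives
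$$\|K^{*j}*\sigma\|\le4^{1-j}\|K*\sigma\|_{L^2}\le4^{1-j}q^{k+1}\|\sigma\|.$$
Define $\|\sigma\|_*=\sum_{j\ge0}2^j\|K^{*j}*\sigma\|$. This norm is translation invariant. With $C_*=1+4q^{k+1}$, it satisfies
$$\|\sigma\|\le\|\sigma\|_*\le C_*\|\sigma\|,\qquad\|K*\sigma\|_*\le\tfrac12\|\sigma\|_* .$$

Choose the constants in this order:

- $a=2^{-q-4}/C_*$;
- $\ell>0$ such that a ball of radius $4\ell$ has volume at most $1/8$;
- $\beta\in(0,\ell]$ such that $\mathrm{vol}^{\otimes q}(U_{2\beta}^c)\le a^2$;
- $h=a\beta/\sqrt q$ and $\zeta=h/8$.

Let $\mathcal S$ be the set of probability measures $p$ on $\mathbb T$ for which some probability measure $\nu$ satisfies $\|\nu-\mathrm{vol}\|_*\le a$ and $W_2(p,\nu)\le h$.

**Lemma 4 (Invariance).** *Assume (4). Let $p\in\mathcal S$ and $X\sim p^{\otimes q}$. Let $X'$ be a random point of $\mathbb T$ with*
$$\Pr\big(X\in U_\beta\text{ and }\mathrm{dist}(X',A(X))>2\zeta\big)\le a^2 .$$
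*Then the law of $X'$ belongs to $\mathcal S$. Moreover, $\Pr(\mathrm{dist}(X_0,X_1)\ge2\ell)\ge\frac34$.*

*Proof.* Write $X_i=Y_i+\delta_i$, where the pairs $(Y_i,\delta_i)$ are i.i.d., $Y_i\sim\nu=\mathrm{vol}+\sigma$, and $\mathbb E|\delta_i|^2\le h^2$.

Expand $(\mathrm{vol}+\sigma)^{\otimes q}$. The terms with at least two factors $\sigma$ have total norm at most $2^qa^2$. Therefore
$$\|\mathrm{law}(A(Y))-\mathrm{vol}-K*\sigma\|\le2^qa^2 .$$
The set $U_{2\beta}^c$ is invariant under common translations, so the terms with exactly one factor $\sigma$ give it mass zero. Hence $\Pr(Y\notin U_{2\beta})\le(1+2^q)a^2$. Also $\Pr(\max_i|\delta_i|>\beta)\le qh^2/\beta^2=a^2$.

Let $E$ be the event that $Y\in U_{2\beta}$, $\max_i|\delta_i|\le\beta$ and $\mathrm{dist}(X',A(X))\le2\zeta$. The first two conditions imply $X\in U_\beta$, so $\Pr(E^c)\le2^{q+1}a^2$. On $E$, equation (1) gives $X'=A(Y)+\bar\delta+e$ with $|e|\le h/4$. Put $e=0$ outside $E$, and define
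$$b=\mathbb E\delta_0,\qquad\delta'=\bar\delta-b+e,\qquad Y'=X'-\delta'.$$
By independence, $\|\delta'\|_{L^2}\le h/\sqrt q+h/4\le h$.

On $E$ we have $Y'=A(Y)+b$. So $\mathrm{law}(Y')-\mathrm{vol}$ is a translate of $K*\sigma$ plus a signed measure of mass zero and norm at most $2^qa^2+2\Pr(E^c)\le2^{q+3}a^2$. Consequently,
$$\|\mathrm{law}(Y')-\mathrm{vol}\|_*\le a/2+C_*2^{q+3}a^2=a .$$
This proves the first assertion.

For the second, outside an event of probability $\frac18+a+a^2\le\frac14$, we have $\mathrm{dist}(Y_0,Y_1)>4\ell$ and $|\delta_0|,|\delta_1|\le\ell$. ∎

### Step 3. Random Graphs

*Proof of Theorem 1.* Take the lattice of Lemma 2, or that of Lemma 3 for the Fréchet rule. Partition $\mathbb T$ into finitely many cells of diameter at most $\zeta$. Condition on the current states, and suppose that their empirical measure $p$ lies in $\mathcal S$. This holds at time zero.

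Generate the next graph by the pairing model, in which each client has $\kappa$ numbered points and all points are matched uniformly. We use two facts from Wormald (1999, Section 2):

- The result is simple with probability bounded below, and is then a uniform simple regular graph.
- A statistic that changes by at most $4$ under switching two pairs deviates from its mean by $x$ or more with probability at most $2e^{-x^2/(16\kappa M)}$ (Theorem 2.19 there).

Fix a $q$-tuple of cells. The number of clients $u$ for which $\theta_{N[u]}$ lies in their product is such a statistic. Its mean is $M$ times the $p^{\otimes q}$-measure of the product, up to $O(1)$.

A union bound over the tuples of cells shows that, with probability $1-O(e^{-c'M})$ for some $c'>0$, the graph has the following property. A uniform client $u$ can be coupled with $X\sim p^{\otimes q}$ so that $X$ and $\theta_{N[u]}$ are within distance $\zeta$, except with probability $a^2$.

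Fix such a graph, and let $X'$ be the new state of $u$. If the coupling succeeds and $X\in U_\beta$, then $\theta_{N[u]}\in U_\zeta$. Equations (1) and (2) then give $\mathrm{dist}(X',A(X))\le2\zeta$. By Lemma 4, the new empirical measure, which is the law of $X'$, lies in $\mathcal S$.

The second assertion of Lemma 4 gives the claim about pairs. Through the coupling, it also shows that a fraction at least $\frac34-a^2$ of the clients are at distance at least $2\ell-2\zeta\ge\ell$ from their first neighbor. A union bound over the rounds, with $c=c'/3$ and $C$ large, completes the proof. ∎

## Appendix B: Consensus and Stationarity (More Details)

### Step 1. From Prompt Sets to Phases

Let $\varrho$ be the diameter of $\mathbb T$. A direct calculation gives
$$|z(y,r)-z(y+w,r')|^2=|r-r'|^2+\frac{4\pi^2}{R^2}\operatorname{cost}(w),$$
where
$$\operatorname{cost}(w)=\frac{R^2}{\pi^2}\sum_jr_jr'_j\sin^2\frac{\pi w_j}R .$$
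Suppose that all radii lie in $[\frac12,1]$. Then $\operatorname{cost}(w)\le|w|^2$ for every $w$, and $\operatorname{cost}(w)\ge|w|^2/\pi^2$ for $w\in[-R/2,R/2)^k$. In particular,
$$\mathrm{dist}\big(\omega(\theta,r),\omega(\theta',r')\big)^2\ge4\,\mathrm{dist}(\theta,\theta')^2/R^2.\tag{6}$$

Let $A$ be the Fréchet rule for the exact merge and the Lloyd rule for the solver merge.

**Lemma 5 (Merging Lattice Prompt Sets).** *There is $B\ge1$ such that, for every $\zeta>0$, all sufficiently small $\gamma>0$ have the following property, uniformly in $S$.*

*Let $R\ge1/\gamma$. Let the inputs be $\omega_i=\omega(\theta_i,r^i)$, $0\le i\le\kappa$, with radii in $[1-\gamma,1]$. For the solver, assume that $\tau R^2\le\gamma$ and $n\lambda\le R^{-2}$, and that it starts from a lattice prompt set with phase $\theta_0$ and radii in $[1-\gamma,1]$. Then the solver output, or one exact barycenter, is a set $\omega(\theta',r')$ such that:*

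1. $\min_ir^i_j-B/R^2\le r'_j\le1$ *for all $j$;*
2. $|r'|^2\le\frac1q\sum_i|r^i|^2-\frac2{qR^2}\max_i\mathrm{dist}(\theta_0,\theta_i)^2$;
3. $\mathrm{dist}(\theta',A(\theta))\le\zeta$ *whenever $\theta\in U_\zeta$.*

*For any number of such inputs, every point in the support of every barycenter is a mean of one point from each input, and its coordinates have moduli in $[1-2\gamma,1]$.*

*Proof.* Throughout, $o(1)$ refers to $\gamma\to0$ and is uniform in the inputs. For radii in $[1-2\gamma,1]$, we have $\operatorname{cost}(w)=|w|^2+o(1)$ on bounded sets.

Let $x=z(y_*+w,r)$ be a random point, with $y_*$ fixed, $r\in[1-\gamma,1]^k$ and $\mathbb E|w|^2\le B_0$ for a constant $B_0$. Taylor expansion of the exponential gives $\mathbb Ex=z(\hat y,\hat r)$, where
$$\mathbb Er_j-2\pi^2B_0/R^2\le\hat r_j\le1,\qquad\hat y=y_*+\mathbb Ew+o(1).\tag{7}$$
We will express both merges in this form, with $B_0$ depending only on $\Lambda$. We take $B=2\pi^2B_0+1$ and $\gamma\le\min\{1/4,1/B\}$.

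*Exact merge.* Consider $N$ inputs. Call a tuple with one point from each input *optimal* if it has minimum variance. Rotating an optimal tuple by a uniform element of $H$ gives a coupling of the inputs. Hence the orbit of its mean is a barycenter, and every barycenter is supported on means of optimal tuples.

An optimal tuple minimizes the average of $\operatorname{cost}(y_i-y_{i'})$ over pairs. Comparison with lifts of norm at most $\varrho$ bounds this average by $4\varrho^2$. So some $y_*=y_{i_*}$ has average cost at most $4\varrho^2$ to all the $y_i$. Choose the lifts with $w_i=y_i-y_*\in[-R/2,R/2)^k$. Then $\frac1N\sum_i|w_i|^2\le4\pi^2\varrho^2$. Now (7) gives item 1 and the last assertion of the lemma.

For $N=q$, these $w_i$ are bounded, and so are the differences of the lifts chosen by the Fréchet rule. On the compact set $U_\zeta$, the Fréchet lifts beat every other choice, up to a common lattice shift, by a fixed positive margin. Since $\operatorname{cost}(w)=|w|^2+o(1)$, the optimal tuple uses these lifts when $\gamma$ is small. Thus (7) gives item 3.

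*Solver merge.* Suppose the current representatives form a lattice prompt set with radii in $[1-2\gamma,1]$. Let $\phi$ be one of them, with lifted phase $y_*$. The plan $P$ is $H$-invariant, so its column sums equal $1/n$ and the new representatives again form an orbit. For $x\in\omega_i$, symmetry also gives
$$\sum_{\phi'}e^{-|x-\phi'|^2/2\tau}=\sum_{x'\in\omega_i}e^{-|x'-\phi|^2/2\tau}.$$
Therefore $\phi$ is replaced by $\mathbb Ex/(1+n\lambda)$, where $x$ is drawn as follows. Choose $i$ uniformly, and then choose $x=z(y_*+w,r^i)\in\omega_i$, with $w\in[-R/2,R/2)^k$, with probability proportional to $e^{-\operatorname{cost}(w)/\tau'}$. Here $\tau'=\tau R^2/(2\pi^2)\le\gamma$.

Some lift has cost at most $\varrho^2$. Hence each $w$ with $|w|>2\pi\varrho$ has probability at most $e^{-|w|^2/(14\gamma)}$. This bounds $\mathbb E|w|^2$ by a constant, and such $w$ contribute $o(1)$ to $\mathbb E|w|$. By (7), the new representatives satisfy item 1, so their radii are at least $1-2\gamma$. Item 1 therefore holds after every inner step.

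On $U_\zeta$, each nearest lift used by the Lloyd rule wins by a fixed positive margin. The margin is uniform in $S$ because there are only finitely many Lloyd rules. Choose $\zeta'\le\zeta$ so that half of the margin survives moving an iterate by $\zeta'$.

If the current phase is within $\zeta'$ of $\vartheta^{l-1}$, the weights put mass $1-o(1)$ on the lifts chosen by the Lloyd rule. By (7), the next phase is within $o(1)\le\zeta'$ of $\vartheta^l$. Induction on $l$ gives item 3.

*Item 2.* For both merges, $|r'|\le|\mathbb Ex|$, where $x$ is drawn from each $\omega_i$ with probability $1/q$. Moreover,
$$|\mathbb Ex|^2=\frac1q\sum_i|r^i|^2-\mathbb E|x-\mathbb Ex|^2,\qquad\mathbb E|x-\mathbb Ex|^2\ge\frac1{2q}\max_i\mathrm{dist}(\omega_0,\omega_i)^2 .$$
Apply (6). ∎

### Step 2. Lower Bounds

*Proof of Theorem 2.* Take $\Lambda,h,\zeta,\ell$ from Theorem 1 and $B,\gamma$ from Lemma 5. These can be chosen independently of $S$. Rescale so that $D=\sqrt k$, and put
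$$R=\big\lceil\sqrt{B/(\gamma s)}\,\big\rceil .$$
Then $B/R^2\le\gamma s$, $R^2=\Theta(1/s)$ and $n=O(s^{-k/2})=O(s^{-d/4})$. For small $c$, the conditions of Lemma 5 on $R$, $\tau$ and $\lambda$ hold.

For large $M$, choose initial phases whose empirical measure is within distance $h$ of $\mathrm{vol}$. They exist by the law of large numbers. The exact merge returns the orbit described in Lemma 5.

For (a), let $L=2G/D$ and
$$f(x)=\sum_{j=1}^k\psi(|x_j|),\qquad\psi(0)=0,\qquad\psi'(r)=-L\max\{0,\min\{r,1-r\}\}.$$
This function is bounded. Its gradient is $L$-Lipschitz and has norm at most $L\sqrt k/2=G$.

Start all radii at $1-\gamma$. The local update preserves phases and sends each radius $r$ to $r+2s(1-r)$, which lies in $[1-\gamma+2s\gamma,1]$. The merge lowers the smallest radius by at most $s\gamma$. So the radii stay in $[1-\gamma,1]$ forever.

For (b), start all radii at $1$. They stay in $[1-\gamma,1]$ for $T=1/s$ rounds. After that time, continue the phases by the rule $A$ in order to apply Theorem 1.

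In both cases the prompts have norm at most $\sqrt k=D$, and the phases satisfy (2). We work on the event of Theorem 1.

*Consensus.* By the triangle inequality and (6),
$$\varepsilon^{(t)}\ge\frac1{4M^2}\sum_{u,v}W_2^2(\mu_u^{(t)},\mu_v^{(t)})\ge\frac{\ell^2}{2R^2}=\Omega(sD^2).$$
This gives the consensus bounds in both parts.

*Stationarity.* In (a), let $\Delta_t=k-\frac1M\sum_u|r_u^{(t)}|^2$, where $r_u^{(t)}$ is the radius vector of client $u$. Then $\Delta_0\ge k\gamma$. The local update multiplies each $1-r^2$ by at least $1-2s$.

Each client belongs to exactly $q$ lists $N[u]$, and half of the clients have a neighbor at distance at least $\ell$. Item 2 of Lemma 5 therefore gives
$$\Delta_{t+1}\ge(1-2s)\Delta_t+\frac{\ell^2}{qR^2}.$$
Hence $\Delta_t\ge\min\{k\gamma,\ \ell^2/(2sqR^2)\}$, which is bounded below by a positive constant.

By the last assertion of Lemma 5 and convexity, every $x$ in the support of $\mu_{\rm avg}^{(t)}$ satisfies $\frac12\le|x_j|\le1$ and $|x|^2\le k-\Delta_t$. Thus
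$$|\nabla f(x)|\ge\frac L{\sqrt k}\sum_j(1-|x_j|)\ge\frac L{2\sqrt k}\,(k-|x|^2)\ge\frac{G\Delta_t}k .$$
This proves (a). ∎

**Remark 1 (Removing Ties).** In (a), let each client multiply the $j$-th complex coordinate of the gradient by $1+\chi_j$. The $\chi_j$ are uniform on an arbitrarily small complex disc centered at $0$, of radius at most $\frac12$, and are independent across coordinates, clients and rounds. This is an unbiased stochastic gradient that commutes with $H$.

The local update now raises each radius by between $s(1-r)$ and $3s(1-r)$, and moves the phase by $O(\sqrt s)$. The proof above applies with $\zeta/2$ in Lemma 5, and with $3s$ and $\ell/2$ in the recursion for $\Delta_t$.

The radii stay below $1$, so, given the past, representatives of the $q$ inputs have a joint density. Tuples of rotations that differ by more than a common element of $H$ give distinct quadratic forms for the variance. So the optimal tuple is almost surely unique up to $H$. The marginal constraints then force the uniform coupling on its orbit, and the barycenter is unique.

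### Step 3. Upper Bound

*Proof of Theorem 3.* Let $V_t$ be the average second moment of the clients' measures. Mark quantities after the local update of round $t$ by $+$. Then
$$V^+\le V_{t-1}+2\eta GD+\eta^2G^2,\qquad\varepsilon^{(t-1)}\le2\varepsilon^++2\eta^2G^2 .$$

For any coupling of the inputs of client $u$,
$$\mathbb E|\bar x|^2\le\frac1q\sum_{v\in N[u]}\mathbb E|x_v|^2-\frac1{q^2}\sum_{\{v,v'\}\subset N[u]}W_2^2(\mu_v^+,\mu_{v'}^+).$$
Average over $u$ and over the graph. By symmetry, all pairs of distinct clients receive the same weight, and the mean of $W_2^2$ over these pairs is at least $\varepsilon^+$. Since $\binom q2/q^2\ge\frac14$,
$$\mathbb EV_t\le\mathbb EV^+-\tfrac14\,\mathbb E\varepsilon^+ .$$
Combining the inequalities gives
$$\mathbb E\varepsilon^{(t-1)}\le8\,\mathbb E(V_{t-1}-V_t)+16\eta GD+10\eta^2G^2 .$$
Sum over $t=1,\dots,T$ and use $V_0\le D^2$ and $V_T\ge0$. ∎
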